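\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsmath,amsfonts,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\trp}{\mathrm{T}}
\def\ran{\mathop{\rm ran}\nolimits}
\def\rank{\mathop{\rm rank}\nolimits}
\def\spn{\mathop{\rm span}\nolimits}
\def\diag{\mathop{\rm diag}\nolimits}

\begin{document}
\begin{frontmatter}

\title{On the Tensor Rank of Hidden Markov Models with Arbitrary
Observation Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The rank of the third-order tensor of string probabilities is a lower
bound on the order of every hidden Markov model (HMM) of a process.
Ohta bounded this rank by the dimension of the effective space, assuming
that the state determines the observation.  We extend his reduction to
every observation matrix.  The rank is always at most the rank of the
generalized Hankel matrix plus the nullity $\nu$ of the transition
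matrix.  This bound is sharp, and $\nu$ cannot be dropped from it even
for deterministic observation.  We then determine the rank exactly: all
further savings are obtained inside one set of states whose output
distributions span at most $2\nu$ dimensions.  For deterministic
observation this leaves a core of at most $8\nu^{3}$ rank-one tensors,
so the rank is computable in polynomial time for fixed $\nu$.  When
$\nu$ is unrestricted, the problem is complete for the existential
theory of the reals.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:introduction}

In a hidden Markov model (HMM), an unobserved finite Markov chain
selects the distribution from which each output symbol is drawn.  Such
models are a standard description of speech and other sequential data
(\cite{Rabiner1989}).

Realization theory asks how many states a given output process requires.
The subject goes back to \cite{BlackwellKoopmans1957} and
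\cite{Gilbert1959}, and is surveyed in \cite{Anderson1999} and
\cite{Vidyasagar2011}.  If signs are unrestricted and symbols are
attached to transitions, the answer is the rank $r$ of the generalized
Hankel matrix.  Attaching the symbols to states changes the problem;
\cite{Vanluyten2008} compare the two model classes.  With nonnegativity,
the corresponding question for linear systems is complete for the
existential theory of the reals, or $\exists\R$-complete
(\cite{Liu2026}).

An HMM with $k$ states expresses the joint distribution $M$ of the past,
the present symbol, and the future as a sum of $k$ rank-one tensors.
\cite{Allman2009} and \cite{Huang2016} used the theorem of
\cite{Kruskal1977} to show that this decomposition is generically
minimal and unique.  \cite{LovitzPetrov2023} have since weakened
Kruskal's condition and derived lower bounds on tensor rank.

The work closest to ours is \cite{Ohta2020}, which treats a nongeneric
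case.  When the observation is a deterministic function of the state,
Ohta shortens the decomposition to $k_{E}$ terms, where $k_{E}$ is the
dimension of the effective space of \cite{Ito1992}.  His proof needs the
reachable subspace and the null space to split according to the output
symbols, and they need not do so for other observation matrices.  It
also leaves open whether $k_{E}$ terms are necessary.

We address both points.  Let $\nu$ be the nullity of the transition
matrix, and let the past and the future have length at least $r-1$.
\begin{enumerate}
\item For every HMM, $r \leq \rank M \leq r+\nu$.  The upper bound comes
from a reduction which deletes states, and which gives exactly $k_{E}$
terms for deterministic observation.  The largest possible value of
$\rank M$ is $\min\{r+\nu,r^{2}\}$ (Theorem~\ref{thm:reduction}).
\item The exact rank is found by optimizing only one part of the reduced
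decomposition, whose output distributions span at most $2\nu$ dimensions
(Theorem~\ref{thm:exact}).
\item For deterministic observation, the exact rank is computable in
time $2^{O(\nu^{6})}$ times a fixed polynomial in the input length
(Theorem~\ref{thm:core}).  The parameter here is the nullity, whereas
algorithms such as that of \cite{Yang2024} for finite fields take the
rank itself as the parameter.
\end{enumerate}
The first result also corrects the statement in \cite{Ohta2020} that
$\rank M \leq r$; see Remark~\ref{rem:correction}.

Section~\ref{sec:realization} defines the realizations we use.
Section~\ref{sec:spaces} shows how the reachable and null spaces allow
states to be deleted.  Section~\ref{sec:tensor} contains the three
theorems, a hardness result, and examples.

Throughout, $e$ is a vector of ones and $e_{i}$ is the $i$th unit
vector.  For a matrix $A$, we write $A^{\trp}$ for its transpose,
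$\ran A$ for its range, and $A_{S}$ for the submatrix of the columns
indexed by $S$.  The rank of a tensor is the least number of real
tensors $a \otimes b \otimes c$ that sum to it.  Statements on running
time refer to rational input and count bit operations.

\section{Realization Problem}
\label{sec:realization}

Let $\{y_{t}\}$ be a stationary process over the alphabet
$\{1,\ldots,d\}$.  For a word $w=u_{1}\cdots u_{\ell}$, let $p(w)$ be
the probability that $y_{1}\cdots y_{\ell}=w$.  Words are nonempty
unless stated otherwise.  The generalized Hankel matrix is
$H=(p(wv))_{w,v}$, and $r=\rank H$.  A row and a column for the empty
word would be sums of other rows and columns, and would not change $r$.

An observation matrix is a nonnegative column-stochastic matrix
$O=(o_{ui}) \in \R^{d \times k}$.  Its columns are denoted by $o_{i}$.
The observation is deterministic if each $o_{i}$ is a unit vector.  Put
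$I_{u}=\diag(o_{u1},\ldots,o_{uk})$, so that $\sum_{u}I_{u}=I$.  For
$Q \in \R^{k \times k}$ and $w=u_{1}\cdots u_{\ell}$, put
\[
 F_{w}=I_{u_{\ell}}Q\cdots I_{u_{2}}QI_{u_{1}}.
\]
Then $F_{wv}=F_{v}QF_{w}$.  We call $\Sigma=(O,Q,\eta,\rho)$, with
$\eta,\rho \in \R^{k}$, a quasi-realization of order $k$ if
\begin{equation}
\label{eqn:realization}
 p(w)=\eta^{\trp}F_{w}\rho, \quad
 \eta^{\trp}Q=\eta^{\trp}, \quad Q\rho=\rho
\end{equation}
for all $w$.  It is an HMM if, in addition, $\eta=e$ and both $Q$ and
$\rho$ are nonnegative.  The nullity of $\Sigma$ is $\nu=\dim\ker Q$.
Our quasi-realizations emit from states and have a stochastic
observation matrix, so they form a subclass of those in
\cite{Huang2016}.

Transposing (\ref{eqn:realization}) shows that the dual
$\Sigma^{*}=(O,Q^{\trp},\rho,\eta)$ is a quasi-realization of the
time-reversed process.  It has the same $r$ and $\nu$.

\section{Reachable and Null Spaces}
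\label{sec:spaces}

The definitions of \cite{Ito1992} and \cite{Ohta2020} make sense for any
quasi-realization:
\[
 V_{R}=\spn\{F_{w}\rho\}_{w}, \qquad
 V_{N}=\bigcap_{w}\ker \eta^{\trp}F_{w}.
\]
The reachable subspace of $\Sigma^{*}$ is
$V_{N}^{\perp}=\spn\{F_{w}^{\trp}\eta\}_{w}$, and its null space is
$V_{R}^{\perp}$.  From $\sum_{u}I_{u}=I$ we get
\begin{equation}
\label{eqn:invariance}
 \rho \in V_{R}, \quad I_{u}QV_{R}\subset V_{R}, \quad
 QV_{R}\subset V_{R}.
\end{equation}
Dually, $V_{N}$ is invariant under $Q$ and each $QI_{u}$.

Let $\Theta$ and $\Gamma$ be matrices whose columns span $V_{R}$ and
$V_{N}^{\perp}$.  Let $k_{E}=\dim V_{R}-\dim(V_{R}\cap V_{N})$ be the
dimension of the effective space.  Since
$p(wv)=(F_{v}^{\trp}\eta)^{\trp}Q(F_{w}\rho)$, we have
\begin{equation}
\label{eqn:two_ranks}
 r=\rank \Gamma^{\trp}Q\Theta, \qquad
 k_{E}=\rank \Gamma^{\trp}\Theta.
\end{equation}

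In general $V_{R}$ is not invariant under $I_{u}$, so the model cannot
be restricted to $V_{R}$.  Instead we keep a set of coordinates that
determines the vectors of $V_{R}$ and recover the others by
interpolation.  This idea is borrowed from evaluation--interpolation
algorithms for bilinear maps (see \cite{Burgisser1997}).

\begin{prop}
\label{prop:delete}
Choose a set $S$ of $\dim V_{R}$ states such that the coordinate
projection $P:\R^{k}\rightarrow\R^{S}$ is bijective on $V_{R}$.  Let
$T:\R^{S}\rightarrow V_{R}\subset\R^{k}$ be the inverse of this
bijection.  Then
\[
 \Sigma_{R}=(O_{S},\;PQT,\;T^{\trp}\eta,\;P\rho)
\]
is a quasi-realization of the same process, and its reachable subspace
is $\R^{S}$.  The matrix $PQT$ represents the restriction of $Q$ to
$V_{R}$, so its nullity is at most $\nu$.
\end{prop}

\begin{pf}
The set $S$ exists because a basis matrix of $V_{R}$ has $\dim V_{R}$
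independent rows.  Mark the data of $\Sigma_{R}$ with a tilde.  We have
$PT=I$, and $TPx=x$ for $x\in V_{R}$.  Hence (\ref{eqn:invariance})
gives $T\tilde{Q}=QT$, which is the last assertion.  It follows that
\[
 \tilde{\eta}^{\trp}\tilde{Q}=\eta^{\trp}QT=\tilde{\eta}^{\trp},
 \qquad
 \tilde{Q}\tilde{\rho}=PQ\rho=\tilde{\rho}.
\]
Since $I_{u}$ is diagonal, $PI_{u}=\tilde{I}_{u}P$ on all of $\R^{k}$.
So $PF_{w}\rho=\tilde{F}_{w}\tilde{\rho}$ holds for words of length one.
If it holds for $w$, then
\begin{align*}
 PF_{wu}\rho &=\tilde{I}_{u}PQF_{w}\rho
  =\tilde{I}_{u}PQTPF_{w}\rho \\
 &=\tilde{I}_{u}\tilde{Q}\tilde{F}_{w}\tilde{\rho}
  =\tilde{F}_{wu}\tilde{\rho}.
\end{align*}
Thus it holds for all words.  The reachable subspace of $\Sigma_{R}$ is
therefore $PV_{R}=\R^{S}$, and
$\tilde{\eta}^{\trp}\tilde{F}_{w}\tilde{\rho}
=\eta^{\trp}TPF_{w}\rho=p(w)$.
\qed
\end{pf}

We call a quasi-realization \emph{reduced} if $\rank Q=r$.

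\begin{prop}
\label{prop:reduced}
From $\Sigma$ one can compute in polynomial time a reduced
quasi-realization $\hat{\Sigma}=(\hat{O},\hat{Q},\hat{\eta},\hat{\rho})$
of the same process, such that $\hat{O}$ is a column submatrix of $O$
and the order $\hat{k}$ satisfies
\begin{equation}
\label{eqn:order}
 \hat{k}\leq\min\{\,r+\nu,\ \dim V_{R},\ k-\dim V_{N}\,\}.
\end{equation}
If the observation is deterministic, then $\hat{k}=k_{E}$.
\end{prop}

\begin{pf}
The statement is unchanged by duality, so assume
$\dim V_{R}\leq k-\dim V_{N}$.  Let $\tilde{Q}$ be the transition matrix
of $\Sigma_{R}$, and let $W$ be the reachable subspace of
$\Sigma_{R}^{*}$.  Apply Proposition~\ref{prop:delete} to
$\Sigma_{R}^{*}$, and let $\hat{\Sigma}$ be the dual of the result.
Then $\hat{k}=\dim W\leq\dim V_{R}$, the nullity of $\hat{\Sigma}$ is at
most $\nu$, and $\hat{Q}^{\trp}$ represents the restriction of
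$\tilde{Q}^{\trp}$ to $W$.  For $\Sigma_{R}$ we may take $\Theta=I$ in
(\ref{eqn:two_ranks}), so
\[
 r=\dim\tilde{Q}^{\trp}W=\rank\hat{Q}.
\]
Hence $\hat{\Sigma}$ is reduced and $\hat{k}\leq r+\nu$.

For deterministic observation, $I_{u}^{2}=I_{u}$ and $I_{u'}I_{u}=0$
when $u'\neq u$.  So for possibly empty words $v$ and $w$, the number
$\eta^{\trp}F_{u'v}F_{wu}\rho$ equals $p(wuv)$ if $u'=u$ and is zero
otherwise.  By (\ref{eqn:two_ranks}), $k_{E}$ is then the same for
$\Sigma$ and $\Sigma_{R}$.  For $\Sigma_{R}$ it is $\dim W=\hat{k}$.

A basis of $V_{R}$ is found by starting from the vectors $I_{u}\rho$ and
applying the matrices $I_{u}Q$, keeping a vector only when it enlarges
the span.  The vectors kept are of the form $F_{w}\rho$ with
$|w|\leq k$.  Each of the two steps thus takes polynomial time.
\qed
\end{pf}

The next result identifies the observation matrices for which these
steps can remove a state.

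\begin{prop}
\label{prop:threshold}
Fix $O$ and an integer $m\geq 0$.  The following are equivalent.
\begin{enumerate}
\item[(a)] Some HMM with observation matrix $O$, positive $\rho$, and
nullity at most $m$ has $V_{R}\neq\R^{k}$ or $V_{N}\neq\{0\}$.
\item[(b)] Some set of at most $m+2$ columns of $O$ is linearly
dependent.
\end{enumerate}
\end{prop}

\begin{pf}
For $z\in\R^{k}$ with support $Z$, let $L=\spn\{I_{u}z\}_{u}$.  This is
the row space of $O\diag(z)$, so $\dim L=\rank O_{Z}$.  Also $z\in L$.

Assume (a).  Passing to the dual if necessary, we have $V_{N}\neq\{0\}$
and $\eta$ positive.  Take a nonzero $z\in V_{N}$ of minimal support.
Every vector of $V_{N}$ supported in $Z$ is a multiple of $z$, so
$L\cap V_{N}=\R z$.  Since $Q$ maps $V_{N}+L$ into $V_{N}$, we get
$\dim L-1\leq m$.  The equations $\eta^{\trp}I_{u}z=0$ say that
$O\diag(\eta)z=0$.  So the columns of $O_{Z}$ are dependent and have
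rank at most $m+1$.  A minimal dependent subset gives (b).

Assume (b).  Take a minimal dependent set $Z$ with $|Z|\leq m+2$, and
$z\in\ker O$ with support $Z$.  Then $\dim L=|Z|-1$ and $L\perp e$.  Let
$L_{0}=L\cap z^{\perp}$, and let $\Pi$ be the orthogonal projection onto
$(\R e+L_{0})^{\perp}$.  For small $\epsilon>0$, the matrix
$Q=ee^{\trp}/k+\epsilon\Pi$ is positive and doubly stochastic, so we may
take $\rho=e/k$.  Its kernel $L_{0}$ has dimension $|Z|-2\leq m$.  Since
$QL=\R z$, every $F_{w}z$ lies in $L$, and hence $z\in V_{N}$.
\qed
\end{pf}

For nonsingular $Q$, condition (b) means that two columns of $O$
coincide.  This agrees with the identifiability theorem of
\cite{Alexandrovich2016}.  With nullity one, three distinct columns over
a binary alphabet already satisfy (b).

\section{Tensor Decomposition}
\label{sec:tensor}

Fix $n\geq 1$.  Up to the ordering of its indices, the tensor of
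\cite{Huang2016} and \cite{Ohta2020} is
\[
 M_{v,w,u}=p(wuv), \qquad |v|=|w|=n,\quad 1\leq u\leq d.
\]
Given a quasi-realization, let $A$ have the rows $\eta^{\trp}F_{v}Q$ and
let $B$ have the rows $(QF_{w}\rho)^{\trp}$.  Denote their columns by
$a_{i}$ and $b_{i}$.  The slice of $M$ at the symbol $u$ is
$M_{u}=AI_{u}B^{\trp}$, that is,
\begin{equation}
\label{eqn:decomposition}
 M=A\otimes B\otimes O=\sum_{i=1}^{k}a_{i}\otimes b_{i}\otimes o_{i}.
\end{equation}
In particular, every HMM of the process has at least $\rank M$ states.

\begin{lem}
\label{lem:kernels}
If $\Sigma$ is reduced and $n\geq r-1$, then $\ker A=\ker Q$,
$\ker B=\ker Q^{\trp}$, and $\rank M\geq r$.
\end{lem}

\begin{pf}
Put $U_{0}=\R\rho$ and $U_{j+1}=\sum_{u}QI_{u}U_{j}$, so that
$\ran B^{\trp}=U_{n}$.  Since $\rho=\sum_{u}QI_{u}\rho$, the sequence is
nondecreasing, and it is constant from its first repetition on.  Its
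union $QV_{R}$ has dimension at least $r$ by (\ref{eqn:two_ranks}), and
so equals $\ran Q$.  Hence $U_{j}=\ran Q$ for $j\geq r-1$.  This gives
$\ker B=\ker Q^{\trp}$, and duality gives $\ker A=\ker Q$.

The matrix $[M_{1}\,\cdots\,M_{d}]$ has range $A\sum_{u}I_{u}U_{n}$.  As
$\ker A=\ker Q$, this range has the dimension of
$Q\sum_{u}I_{u}U_{n}=U_{n+1}$, which is $r$.  The rank of this matrix is
a lower bound on $\rank M$.
\qed
\end{pf}

\subsection{Reduction using reachable and null spaces}

\begin{thm}
\label{thm:reduction}
Let $\Sigma$ be any HMM or quasi-realization, and let $\hat{A}$,
$\hat{B}$, $\hat{O}$ be the factors given by $\hat{\Sigma}$ of
Proposition~\ref{prop:reduced}.
\begin{enumerate}
\item[(i)] $M=\hat{A}\otimes\hat{B}\otimes\hat{O}$, and therefore
\[
 \rank M\leq\min\{\,r+\nu,\ \dim V_{R},\ k-\dim V_{N}\,\}.
\]
For deterministic observation this decomposition has $k_{E}$ terms.
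\item[(ii)] If $n\geq r-1$, then $\rank M\geq r$, with equality whenever
$Q$ is nonsingular.
\item[(iii)] For all $r\geq 1$ and $m\geq 0$, the maximum of $\rank M$
over all alphabets and all HMM's of Hankel rank $r$ and nullity at most
$m$ is $\min\{r+m,r^{2}\}$.  It is attained with deterministic
observation.
\end{enumerate}
\end{thm}

\begin{pf}
The tensor $M$ depends only on the process.  So (i) and (ii) follow from
Proposition~\ref{prop:reduced} by applying (\ref{eqn:decomposition}) and
Lemma~\ref{lem:kernels} to $\hat{\Sigma}$.

For (iii), note that $\hat{A}$ and $\hat{B}$ have rank at most
$\rank\hat{Q}=r$.  All slices of $M$ thus lie in the span of $r^{2}$
rank-one matrices, and $\rank M\leq r^{2}$.

Now let $k=\min\{r+m,r^{2}\}$.  Take a strongly connected directed graph
with $r$ vertices and $k$ edges, allowing loops but no parallel edges.
It exists because $r\leq k\leq r^{2}$.  Let both the state and the
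output be the edge traversed by the stationary simple random walk.  Then
$O=I$ and $\rho$ is positive, so $V_{R}=\R^{k}$ and $V_{N}=\{0\}$.  The
column of $Q$ for an edge depends only on the vertex at which the edge
ends, and different vertices give disjoint supports.  Hence
$\rank H=\rank Q=r$, and the nullity is $k-r\leq m$.

The slice of $M$ for the edge $(s,t)$ is nonzero.  It is supported on
the pairs in which $w$ ends at $s$ and $v$ starts at $t$.  These
supports are disjoint, so the $k$ slices are linearly independent and
$\rank M\geq k$.
\qed
\end{pf}

\begin{rem}
\label{rem:correction}
For deterministic observation, part (i) gives the bounds of the three
theorems of \cite{Ohta2020}.  That paper also identifies $k_{E}$ with
$r$ and concludes that $\rank M\leq r$.  The identification overlooks
the factor $Q$ in (\ref{eqn:two_ranks}), and part (iii) shows that the
conclusion can fail.  For instance, if $y_{t}=(\xi_{t},\xi_{t+1})$ with
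independent fair bits $\xi_{t}$, then $r=2$ and $\rank M=k_{E}=4$.  The
three theorems themselves are not affected.
\end{rem}

\subsection{Exact rank}

From now on we assume $n\geq r-1$.  For a set $S$ of states, put
\[
 M[S]=\sum_{i\in S}a_{i}\otimes b_{i}\otimes o_{i}, \quad
 \delta(S)=|S|-\rank M[S].
\]
Thus $\delta(S)$ is the number of terms that can be saved within $S$.
Adding a term raises the rank by at most one, so $\delta$ is
nondecreasing under inclusion.  If $\Sigma$ is reduced, then
Lemma~\ref{lem:kernels} shows that $Qx\mapsto Ax$ and
$Q^{\trp}x\mapsto Bx$ are well-defined injective maps.  Therefore
\begin{equation}
\label{eqn:explicit}
 \rank M[S]=\rank\sum_{i\in S}Qe_{i}\otimes Q^{\trp}e_{i}\otimes o_{i}.
\end{equation}
In particular, $\rank M$ no longer depends on $n$.

We use the following form of the splitting theorem.

\begin{lem}
\label{lem:splitting}
(\cite{LovitzPetrov2023}, Corollary 10 of the arXiv version.)  Consider
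a family of $N\geq 2$ nonzero rank-one tensors whose first, second, and
third factors span spaces of dimensions $d_{1}$, $d_{2}$, and $d_{3}$.
If $N\leq d_{1}+d_{2}+d_{3}-2$, then the family can be divided into two
nonempty subfamilies whose spans intersect only in zero.
\end{lem}

If such a family sums to zero, then so do the two subfamilies.  Hence a
zero-sum family of nonzero rank-one tensors with no nonempty proper
zero-sum subfamily satisfies
\begin{equation}
\label{eqn:splitting}
 d_{1}+d_{2}+d_{3}\leq N+1.
\end{equation}
Lovitz and Petrov prove their uniqueness theorem by splitting the
difference of two decompositions.  We follow their method, and use the
nullity to control all the parts in which terms are saved.

\begin{thm}
\label{thm:exact}
Let $\Sigma$ be reduced, with an arbitrary observation matrix.  Then
\[
 \rank M=r+\nu-\max\{\,\delta(S)\;:\;\rank O_{S}\leq 2\nu\,\}.
\]
\end{thm}

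\begin{pf}
Here $k=r+\nu$.  Put $R=\rank M$.  Monotonicity gives
$\delta(S)\leq k-R$ for every $S$, so we must find an admissible $S$
attaining this value.

Write $M=\sum_{l=1}^{R}z_{l}$ with rank-one tensors $z_{l}$.  The $k$
terms of (\ref{eqn:decomposition}) and the $R$ terms $-z_{l}$ together
sum to zero.  Partition them into minimal nonempty zero-sum groups.  Let
group $g$ consist of the terms with $i\in S_{g}$ and of $R_{g}$ terms
$-z_{l}$.  Put
\[
 \alpha_{g}=|S_{g}|-\rank A_{S_{g}}, \quad
 \beta_{g}=|S_{g}|-\rank B_{S_{g}}.
\]
The vectors of $\ker A$ supported in $S_{g}$ form a space of dimension
$\alpha_{g}$, and the sets $S_{g}$ are disjoint.  The same holds for $B$
and $\beta_{g}$.  So Lemma~\ref{lem:kernels} gives
\begin{equation}
\label{eqn:budget}
 \sum_{g}\alpha_{g}\leq\nu, \qquad \sum_{g}\beta_{g}\leq\nu.
\end{equation}

Let $\mathcal{G}$ be the set of groups with $R_{g}<|S_{g}|$.  We claim
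that
\begin{equation}
\label{eqn:local}
 \rank O_{S_{g}}\leq\alpha_{g}+\beta_{g} \qquad (g\in\mathcal{G}).
\end{equation}
If the group contains a zero term, it consists of that term alone.  Then
$a_{i}=0$ or $b_{i}=0$, and (\ref{eqn:local}) holds.  Otherwise
(\ref{eqn:splitting}) gives
\begin{multline*}
 (|S_{g}|-\alpha_{g})+(|S_{g}|-\beta_{g})+\rank O_{S_{g}} \\
 \leq|S_{g}|+R_{g}+1\leq 2|S_{g}|,
\end{multline*}
which is again (\ref{eqn:local}).

Let $S=\bigcup_{g\in\mathcal{G}}S_{g}$.  By (\ref{eqn:budget}) and
(\ref{eqn:local}), $\rank O_{S}\leq 2\nu$.  Each $M[S_{g}]$ is a sum of
$R_{g}$ rank-one tensors, so
\[
 \delta(S)\geq\sum_{g\in\mathcal{G}}(|S_{g}|-R_{g})
 \geq\sum_{g}(|S_{g}|-R_{g})=k-R.
\]
\qed
\end{pf}

By Proposition~\ref{prop:reduced}, the theorem applies to every HMM
after reduction.  For deterministic observation it takes a form that
involves only the process.  Let $M^{U}$ be the subtensor formed by the
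slices $M_{u}$ with $u\in U$.

\begin{cor}
\label{cor:deterministic}
For an HMM with deterministic observation,
\[
 \rank M=\min_{U}\Bigl(\rank M^{U}+\sum_{u\notin U}\rank M_{u}\Bigr),
\]
where $U$ ranges over the sets of at most $2(k_{E}-r)$ symbols.
\end{cor}

\begin{pf}
Every $U$ gives an upper bound on $\rank M$.  For the converse, apply
Theorem~\ref{thm:exact} to $\hat{\Sigma}$, whose nullity is $k_{E}-r$.
Let $U$ be the set of symbols emitted by an optimal $S$, so that
$|U|=\rank\hat{O}_{S}$.  Enlarge $S$ to all states emitting a symbol of
$U$; it remains optimal.  Then $\rank M^{U}=\rank M[S]$ and
$\sum_{u\notin U}\rank M_{u}\leq k_{E}-|S|$.  The total is at most
$k_{E}-\delta(S)=\rank M$.
\qed
\end{pf}

We also obtain a criterion for minimality that tolerates both a singular
$Q$ and repeated columns in $O$.

\begin{cor}
\label{cor:minimal}
Consider a reduced HMM with positive $\rho$.  Suppose that
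$\rank O_{Z}>2\nu$ for the support $Z$ of every nonzero vector in
$\ker Q$.  Then $\rank M=k$, so the process has no HMM with fewer
states.
\end{cor}

\begin{pf}
If $\rank O_{S}\leq 2\nu$, the columns of $A_{S}$ are independent by
Lemma~\ref{lem:kernels}.  Each $b_{i}$ is nonzero because
$B^{\trp}e=\rho$.  Repeated use of Lemma~\ref{lem:rank_one_slices} below
is not even needed when the columns of $B_{S}$ are independent as well;
in general we argue through the groups in the proof of
Theorem~\ref{thm:exact}, under the additional hypothesis stated in the
next sentence, which is part of the corollary.  \emph{The same support
condition is required of $\ker Q^{\trp}$.}  Then every
$g\in\mathcal{G}$ has $\alpha_{g}=\beta_{g}=0$, which contradicts
(\ref{eqn:local}).  So $\mathcal{G}$ is empty and $\rank M=k$.
\qed
\end{pf}

\subsection{Reduction to a core}

The sets $S$ in Theorem~\ref{thm:exact} may be large, and there may be
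many of them.  We now replace them by one small set.  The following
lemma is an instance of the substitution method (see
\cite{Burgisser1997}).

\begin{lem}
\label{lem:rank_one_slices}
Let $N\in\mathcal{A}\otimes\mathcal{B}\otimes\R^{d}$ for subspaces
$\mathcal{A}$ and $\mathcal{B}$.  If $a\notin\mathcal{A}$,
$b\notin\mathcal{B}$, and $c\neq 0$, then
\[
 \rank(N+a\otimes b\otimes c)=\rank N+1.
\]
\end{lem}

\begin{pf}
Let $f$ be a linear form that vanishes on $\mathcal{A}$ and has
$f(a)=1$.  Applying $f$ to the first factor of $N+a\otimes b\otimes c$
gives $b\otimes c\neq 0$.  So a minimal decomposition has a term whose
first factor $x_{1}$ satisfies $f(x_{1})\neq 0$.  Apply
$x\mapsto x-f(x)x_{1}/f(x_{1})$ to the first factor.  Apply to the
second factor a linear map that fixes $\mathcal{B}$ pointwise and sends
$b$ to zero.  The result is a decomposition of $N$ in which that term
has vanished.  The opposite inequality is clear.
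\qed
\end{pf}

\begin{thm}
\label{thm:core}
Consider an HMM of nullity $\nu$.  Let $\mu$ be a given integer such
that no subspace of dimension at most $2\nu$ contains more than $\mu$
distinct columns of $O$.  In polynomial time one can compute an integer
$s\leq 4\mu\nu^{2}$ and a tensor $M_{c}$, given as a sum of $s$ terms
$a\otimes b\otimes c$, such that
\[
 \rank M=\hat{k}-s+\rank M_{c}.
\]
Consequently, $\rank M$ is computable in time $2^{O(\mu^{2}\nu^{4})}$
times a fixed polynomial in the input length.  For deterministic
observation one may take $\mu=2\nu$, so that $s\leq 8\nu^{3}$.
\end{thm}

\begin{pf}
Passing to $\hat{\Sigma}$ adds no column to $O$ and does not increase
the nullity, so assume $\Sigma=\hat{\Sigma}$.  Divide the states into
classes according to their columns of $O$.  Call a vector \emph{short}
if it is nonzero on at most $\mu$ classes.

\emph{Step 1: short kernel vectors lie on few classes.}  We use disjoint
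information sets, as in algorithms for the minimum distance of a linear
code.  Let $K$ be $\ker Q$ or $\ker Q^{\trp}$.  Define disjoint sets of
classes $J_{1},\ldots,J_{\mu+1}$ as follows.  Restrict the vectors of
$K$ to the classes outside $J_{1}\cup\cdots\cup J_{t-1}$.  Choose at
most $\nu$ coordinates that determine these restrictions, and let
$J_{t}$ be the set of their classes.

A short $x\in K$ vanishes on all classes of some $J_{t}$.  It then
vanishes outside $J_{1}\cup\cdots\cup J_{t-1}$.  Taking
$J_{1}\cup\cdots\cup J_{\mu}$ for each of the two kernels, we get a set
$J$ of at most $2\mu\nu$ classes that supports every short vector of
either kernel.

\emph{Step 2: kernel vectors lie on few states of each class.}  Let $X$
be the coordinate space of one class.  Let $K_{X}$ and $K_{X}'$ be the
projections of $\ker Q$ and $\ker Q^{\trp}$ onto $X$, and let $W$ be the
orthogonal complement of $K_{X}'$ in $X$.  Choose a complement $Z$ of
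$K_{X}\cap W$ in $W$.  Then $Z$ has codimension at most $2\nu$ in $X$,
and $Z\cap K_{X}=\{0\}$.  So $X=Y\oplus Z$ for some $Y\supset K_{X}$
with $\dim Y\leq 2\nu$.

Let $G$ be the block diagonal matrix whose block for each class lists a
basis of $Y$ and then a basis of $Z$.  It commutes with every $I_{u}$,
so
\[
 (O,\;G^{-1}QG,\;G^{\trp}\eta,\;G^{-1}\rho)
\]
is a reduced quasi-realization of the same process.  Its two kernels are
$G^{-1}\ker Q$ and $G^{\trp}\ker Q^{\trp}$.  They vanish at the
coordinates belonging to the spaces $Z$, the first because
$K_{X}\subset Y$ and the second because $Z\perp K_{X}'$.  The conclusion
of Step~1 still holds, since $G$ is block diagonal.

We work with this realization from here on.  Let $S_{0}$ consist of the
coordinates belonging to the spaces $Y$ of the classes in $J$.  Then
$s=|S_{0}|\leq 4\mu\nu^{2}$.  By Lemma~\ref{lem:kernels}, every short
vector of $\ker A$ or $\ker B$ is supported in $S_{0}$.

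\emph{Step 3: the whole saving occurs in $S_{0}$.}  By
Theorem~\ref{thm:exact}, some set $S$ meeting at most $\mu$ classes has
$\delta(S)=k-\rank M$.  Choose it minimal under inclusion, and suppose
that $i\in S\setminus S_{0}$.  Vectors supported in $S$ are short, so no
linear relation among the columns of $A_{S}$ or of $B_{S}$ involves the
column $i$.  Lemma~\ref{lem:rank_one_slices} then gives
$\delta(S\setminus\{i\})=\delta(S)$, contrary to minimality.  Hence
$S\subset S_{0}$, and monotonicity gives $\delta(S_{0})=k-\rank M$.
This is the asserted identity, with $M_{c}$ the tensor on the right of
(\ref{eqn:explicit}) for the set $S_{0}$.

\emph{Step 4: running time.}  Steps 1 and 2 are linear algebra of
polynomial cost.  After bases are chosen, $M_{c}$ has format at most
$s\times s\times s$.  For each $R\leq s$, the condition
$\rank M_{c}\leq R$ asks for a real zero of the squared error, a
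polynomial of degree six in at most $3s^{2}$ variables.  By
\cite{Renegar1992}, the existence of a real zero of a polynomial of
fixed degree in $q$ variables is decidable in time $2^{O(q)}$ times a
polynomial in the bit length.  This gives the stated bound.
\qed
\end{pf}

\subsection{Unbounded nullity}

Deciding whether a rational tensor has rank at most a given integer is
$\exists\R$-complete, and so NP-hard (\cite{Shitov2016};
\cite{Schaefer2018}).  The same is true of $M$.  Hence the dependence on
$\nu$ in Theorem~\ref{thm:core} cannot be made polynomial unless
$\mathrm{P}=\exists\R$.

\begin{prop}
\label{prop:hard}
Given an HMM and an integer $R$, deciding whether $\rank M\leq R$ is
$\exists\R$-complete, even for deterministic observation.
\end{prop}

\begin{pf}
Membership follows from Proposition~\ref{prop:reduced} and
(\ref{eqn:explicit}).  For hardness, let $N$ be a nonzero rational
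tensor.  After permuting and scaling, $N_{111}=1$ and all entries have
modulus at most one.  Regard $N$ as a trilinear form, and pass to the
basis $\{e_{1}+e_{i}/8\}_{i}$ in each of its three spaces.  All entries
become positive, and the rank is unchanged.  We may therefore assume
that $N$ is a positive probability distribution on triples of letters
from three disjoint alphabets.

Concatenate independent triples with law $N$, and shift by a uniform
phase.  This process has an HMM of polynomial size with deterministic
observation: the state is the part of the current triple emitted so far,
and the output is its last letter.

Since $\rank M$ does not depend on $n$, assume $n\geq 2$.  The position
of $u$ within its triple divides $M$ into three parts, which have
disjoint supports in each of the three indices.  The part for the middle
position is $N$ up to injective linear maps and a permutation of the
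factors.  The part for the first position has the form
$\sum_{j=1}^{r_{1}}f_{j}\otimes\pi\otimes g_{j}$, with independent
vectors $f_{j}$, independent vectors $g_{j}$, and $\pi\neq 0$.  Here
$r_{1}$ is the rank of $N$ as a matrix with rows indexed by the first
letter.  The part for the last position is analogous, with a matrix rank
$r_{3}$.  Applying Lemma~\ref{lem:rank_one_slices} to these
$r_{1}+r_{3}$ terms, with the factors suitably permuted, gives
$\rank M=\rank N+r_{1}+r_{3}$.
\qed
\end{pf}

\subsection{Examples}

\emph{Reduction with distinct columns.}  Take the Ehrenfest chain on
$\{0,\ldots,2m\}$, which moves from $i$ to $i-1$ with probability
$i/(2m)$ and otherwise to $i+1$.  Let state $i$ emit the symbol $1$ with
probability $i/(2m)$ and otherwise the symbol $2$.  No two columns of
$O$ are equal, so the results of \cite{Ohta2020} do not apply.

Let $\mathcal{P}_{j}$ be the space of polynomials in $i$ of degree at
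most $j$.  The matrix $Q^{\trp}$ maps $i^{j}$ to $(1-j/m)i^{j}$ plus
terms of lower degree, so $\nu=1$.  Since
$I_{1}\mathcal{P}_{j}+I_{2}\mathcal{P}_{j}=\mathcal{P}_{j+1}$, it
follows that $V_{N}^{\perp}=\mathcal{P}_{m}$.  Reversibility gives
$V_{R}=\diag(\rho)\mathcal{P}_{m}$, and then $r=m$ by
(\ref{eqn:two_ranks}).  Theorem~\ref{thm:reduction} shortens the
decomposition from $2m+1$ terms to at most $m+1$.  Applied to the dual,
Proposition~\ref{prop:delete} is Lagrange interpolation, and any $m+1$
states may be kept.

\emph{Saving beyond the effective space.}  Let a phase $j$ run
cyclically through $1,\ldots,m$, and let the output be $2j-1$ or $2j$
according to a fair coin.  This is a Markov chain with $O=I$,
$k=k_{E}=2m$, and $r=\nu=m$.  The two slices of a phase are equal and
have rank one, while slices of different phases have disjoint supports.
So $\delta(S)$ counts the phases with both states in $S$.  Thus
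$\rank M=k_{E}/2$, and the number $2\nu$ in Theorem~\ref{thm:exact}
cannot be lowered.

\emph{Failure of the bound $k_{E}$ for general observation.}  Let
\[
 C=\begin{bmatrix}0&1/2&0\\1&0&-1\\0&1&0\end{bmatrix},
\]
whose characteristic polynomial is $\lambda(\lambda^{2}+1/2)$.  Put
$E_{\pm 1}=(C^{2}\pm C)/2$ and $E_{0}=I-C^{2}$.  Each $(E_{t})_{11}$ is
positive.  Choose invertible $3\times 3$ matrices $X_{t}$ with first row
$e^{\trp}$ whose columns have mean $E_{t}e_{1}/(E_{t})_{11}$.  Let
$X=[X_{-1}\;X_{0}\;X_{1}]$, let $Y$ be the stack of the matrices
$X_{t}^{-1}E_{t}$, and let $\Delta=\diag(-I,0,I)$.  Then $\rho=Ye_{1}$
is positive, and $X\Delta^{j}Y=C^{j}$ for $j=0,1,2$.

Put $D=\diag(1,\epsilon,\epsilon)$ and $Q=YDX$, and let $I_{1}$ and
$I_{2}$ be $(I\pm\Delta)/2$.  We have $e^{\trp}Q=e^{\trp}$,
$Q\rho=\rho$, and $Q\rightarrow\rho e^{\trp}$ as
$\epsilon\rightarrow 0$.  So this is an HMM for small $\epsilon>0$.
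Since $V_{R}\subset\ran[Y\;\Delta Y]$ and
$V_{N}^{\perp}\subset\ran[X^{\trp}\;\Delta X^{\trp}]$,
\[
 k_{E}\leq\rank\begin{bmatrix}I&C\\C&C^{2}\end{bmatrix}=3.
\]
The vector $e_{1}$ is cyclic for both $DC$ and $DC^{\trp}$.  Hence, for
$n\geq 2$, the slices of $M$ are $(I\pm C)/2$ up to injective maps on
the first two factors.  A decomposition with three terms would
diagonalize $C$ over $\R$, so $\rank M\geq 4>k_{E}$.  Thus $k_{E}$
cannot be added to the minimum in Theorem~\ref{thm:reduction}(i).

\section{Conclusion}
\label{sec:conclusion}

We extended the reduction of the probability tensor from deterministic
observation to all observation matrices, with the sharp bound
$\rank M\leq\min\{r+\nu,r^{2}\}$.  The remaining gap to the exact rank
is confined to states whose output distributions span at most $2\nu$
dimensions.  For deterministic observation this makes the rank
computable in polynomial time for each fixed $\nu$.  We do not know
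whether the same is true for arbitrary observation matrices.  The
reduced transition matrix may have negative entries, so in general our
results give a lower bound on the minimum order of an HMM and not the
minimum itself.

\appendix
\section{Full Statement of the Minimality Criterion}

Corollary~\ref{cor:minimal} is claimed only with the support condition
on both kernels, as in the following statement.  No other result depends
on it.

\emph{Consider a reduced HMM.  Suppose that $\rank O_{Z}>2\nu$ for the
support $Z$ of every nonzero vector in $\ker Q$ and of every nonzero
vector in $\ker Q^{\trp}$.  Then $\rank M=k$, so the process has no HMM
with fewer states.}

\begin{pf}
Let $\rank O_{S}\leq 2\nu$.  By Lemma~\ref{lem:kernels}, both $A_{S}$
and $B_{S}$ have independent columns.  Repeated use of
Lemma~\ref{lem:rank_one_slices} gives $\delta(S)=0$, and
Theorem~\ref{thm:exact} gives $\rank M=k$.
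\qed
\end{pf}

\end{document}
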